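# No Noise Is Universal: Denoisers Transfer to Distance $d^{-1/2+o(1)}$ and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

The Energy-Tweedie identity obtains the noisy score for any Gibbs noise from samples of the denoising posterior. We determine when an efficient denoiser for one family of noise laws implies an efficient denoiser for another. Assuming one-way functions, we prove that for any two separated families of coordinatewise noise laws there is a data distribution that is easy to denoise throughout the first and intractable throughout the second, provided the second avoids zero and infinite noise. In particular, a distribution can have an accurate Gaussian diffusion model at every noise level while every polynomial-size model has constant per-coordinate score error under a prescribed non-Gaussian noise. The reverse also occurs. For regular parametric families in dimension $d$, we find the sharp exponent of the transfer radius: reweighting reaches parameters at distance $O(\sqrt{\log d/d})$, and in the worst case nothing efficient reaches distance $d^{-1/2+\gamma}$, for any $\gamma>0$.

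## 1 Introduction

Under Gaussian noise, Tweedie's formula [2] makes denoising and score estimation the same task. Leban's Energy-Tweedie identity [1] carries this link to Gibbs noise, so that a posterior model conditioned on noise parameters supplies scores along a path chosen at sampling time. That work requires training to cover the parameters used later, and it suggests denoising under noise distribution shift as an application.

This raises the question of how much the training noise matters. The Gaussian scores determine the data distribution, and hence the posterior for every other noise. Gaussian models are also routinely reused for other corruptions [21]. If this conversion were always efficient, non-Gaussian training would add no computational power. We show that efficient conversion fails for every pair of inequivalent coordinatewise noises, apart from degenerate targets, and we locate the distance at which it starts to fail. Our contributions are:

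- **A general separation.** The noise laws at which denoising is tractable, and those at which it is intractable, can be prescribed as any two separated families (Thm. 5).
- **The transfer radius.** In a regular parametric family, the radius is $d^{-1/2+o(1)}$ (Thm. 6).
- **No universal noise path.** Gaussian and coordinatewise non-Gaussian diffusion cannot replace each other. The same holds for masked and uniform discrete diffusion (Cor. 8).
- **An unconditional bound.** With no cryptographic assumption, adapting a model as a black box requires $2^{\Omega(d)}$ calls (Cor. 10).

## 2 Background

### 2.1 Denoising and the Energy-Tweedie Identity

The clean data $X=(X_1,\dots,X_d)\sim p$ have letters in a set $\mathcal X$. A *channel* $W$ is a Markov kernel from $\mathcal X$ to a standard Borel space. Applying it independently to each letter gives the observation $Y$. The distributions we construct live on $F^d$, for a finite $F\subset\mathcal X$ that does not depend on $d$.

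The main case is *Gibbs noise*. Here $\mathcal X=[0,1]^b$ with $b$ fixed, and $Y_i=X_i+\epsilon_i$, where $\epsilon_i$ has density $q\propto e^{-c\mathcal E}$. We take $\mathcal E$ continuous on $\mathbb R^b$ and $C^1$ away from the origin. The identity of [1] gives the score of the noisy marginal $m$ as

$$
s_m(y)_i=-c\,\mathbb E\left[\nabla\mathcal E(y_i-X_i)\mid Y=y\right]. \tag{1}
$$

The *error* of a posterior sampler $\widehat P$ is

$$
\mathbb E_Y\,\mathrm{TV}\big(\widehat P(\cdot\mid Y),\,P(\cdot\mid Y)\big).
$$

If the error is $\varepsilon$, averaging $N$ draws in Eq. 1 gives an estimator with

$$
\mathbb E\|\widehat s(Y)-s_m(Y)\|^2\le d\,\Gamma\,(N^{-1}+4\sqrt\varepsilon),\qquad 
\Gamma^2=\max_{x'\in F}\mathbb E\max_{x\in F}\|c\nabla\mathcal E(\epsilon_1+x'-x)\|^4. \tag{2}
$$

The derivation is in App. A.1.

### 2.2 Efficient Denoisers

A sampler or estimator is *efficient* if it is a randomized Boolean circuit of size polynomial in $d$. This includes polynomial-size networks evaluated with polynomially many bits. The circuit may depend on $p$ arbitrarily, so our lower bounds cover both fine-tuning and retraining.

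The samplers we build receive the *likelihood vectors* $L_i$, rounded to $d$ bits. Here $L_i$ is the posterior of $X_i$ given $Y_i$ under the uniform prior on $F$. For Gibbs noise, $L_i(x)\propto q(Y_i-x)$. Our lower bounds allow more: the circuit may receive any polynomial-length string computed from each $Y_i$ separately.

"One-way functions" means functions secure against polynomial-size circuits. By [9], their existence gives a polynomial-time *generator* $G:\{0,1\}^n\to\{0,1\}^{4n}$. Every polynomial-size circuit distinguishes its output on a uniform seed from a uniform string with advantage $n^{-\omega(1)}$.

## 3 Comparing Noise Laws

**Definition 1 (Tests and separation).** A *test* $\tau=(P_0,P_1)$ is a pair of finitely supported laws on $\mathcal X$ with dyadic weights. Draw a uniform bit $U$, draw a letter from $P_U$, and pass it through $W$. Let $J_\tau(W)$ be the mutual information, in bits, between $U$ and the output.

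- Two channels are *equivalent* if all their values $J_\tau$ agree.
- Families $\mathcal Q,\mathcal H$ are *separated* if there are finitely many tests and $\Delta>0$ such that $\max_\tau|J_\tau(W)-J_\tau(W')|\ge\Delta$ for all $W\in\mathcal H$, $W'\in\mathcal Q$.
- A family is *nondegenerate* if there are letters $x_0,x_1$ and $\theta>0$ such that every member satisfies $\theta\le\mathrm{TV}(W(\cdot|x_0),W(\cdot|x_1))\le1-\theta$.

**Lemma 2.** Equivalent channels produce the same law of the likelihood vector, for every finite $F$ and every input in $F$.

A sampler that reads likelihood vectors therefore has the same error on equivalent channels. Call a family *compact* if it is parameterized by a compact set, continuously in total variation for each input. Each $J_\tau$ is then continuous. By a finite subcover, two compact families are separated exactly when no member of one is equivalent to a member of the other.

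**Definition 3 (Regular family).** A family of Gibbs noises $(q_\eta)$, indexed by a compact $\Theta\subset\mathbb R^r$, is *regular* if $q_\eta(u)$ and $\nabla q_\eta(u)$ are continuous in $\eta$ for $u\ne0$ and, for some constant $C$ and finitely many tests:

- (R1) $\mathrm{KL}(q_\eta\|q_{\eta'})\le C\|\eta-\eta'\|^2$;
- (R2) $\max_\tau|J_\tau(q_\eta)-J_\tau(q_{\eta'})|\ge\|\eta-\eta'\|/C$.

### 3.1 Examples

**Lemma 4.** (i) A Gibbs noise equivalent to $\mathcal N(0,\sigma^2I_b)$ is a translate of it.

(ii) The following families are regular on every compact set of parameters:

- generalized Gaussians on $\mathbb R$, with $q\propto e^{-c|u|^\beta}$ and $\beta,c>0$;
- Student-t laws on $\mathbb R$, with $q\propto(1+u^2/\sigma^2)^{-c}$, $\sigma>0$ and $c>1/2$;
- centered Gaussians on $\mathbb R^b$, indexed by their covariance $\Sigma\succ0$.

Both lemmas are proved in App. A.2.

## 4 The Transfer Theorems

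**Theorem 5 (General Separation).** Assume one-way functions. Let $\mathcal Q$ and $\mathcal H$ be separated, let $\mathcal H$ be nondegenerate, and fix $K\ge1$. There are efficiently samplable distributions $p_d$ such that, as $d\to\infty$:

1. One efficient posterior sampler has error at most $d^{-K}$ for every channel in $\mathcal Q$.
2. For every channel in $\mathcal H$, every efficient posterior sampler has error $1-o(1)$.
3. For every Gibbs noise in $\mathcal H$, every efficient estimator of $s_m(Y)$, or of $\mathbb E[X\mid Y]$, has mean squared error $\Omega(d)$.

For any $\gamma\in(0,1)$, one may instead have error $\exp(-d^{\Omega(1)})$ in part 1 and $\Omega(d^{1-\gamma})$ in part 3.

For compact families, Lemma 2 shows that separation is also necessary. The next theorem lets the two families approach each other as $d$ grows.

**Theorem 6 (The Transfer Radius).** Let $(q_\eta)_{\eta\in\Theta}$ be regular.

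1. Assume one-way functions, and fix $\gamma\in(0,1/2)$ and any sequence $\eta_d\in\Theta$. There are efficiently samplable $p_d$ and one efficient sampler with error $\exp(-d^{\Omega(1)})$ at every $q_\eta$ with
$$\boxed{\ \|\eta-\eta_d\|\ge d^{-1/2+\gamma}.\ }$$
At $q_{\eta_d}$, every efficient sampler has error $1-o(1)$, and every efficient score estimator has mean squared error $\Omega(d^{\gamma/2})$. The construction can also make the sampler equally accurate on any given family separated from $\{q_{\eta_d}:d\ge1\}$.

2. For all $C',\delta>0$ there is $K$ such that the following holds for large $d$ and every $p$. If $\|\eta-\eta'\|\le C'\sqrt{\log d/d}$, then reweighting at most $d^K$ draws from a sampler with error $d^{-K}$ at $q_{\eta'}$ gives error at most $\delta$ at $q_\eta$.

Part 2 rests on an importance-sampling estimate of a standard kind (cf. [19]), which does not need independent coordinates.

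**Proposition 7 (Reweighting).** Let $q,q'$ be positive noise densities on the whole data space and let $\delta\in(0,1)$. Set $M=\exp((\mathrm{KL}(q\|q')+1)/\delta)$ and $N=\lceil M/\delta^2\rceil$. Take $N$ draws at $y$ from a sampler with error $\varepsilon$ for $q'$, and select one with probability proportional to $(q/q')(y-x)$. The result has error at most $4\delta+MN\varepsilon$ for $q$.

The lower bounds use two codes, $\mathsf A$ and $\mathsf B$. The data store a secret in $\mathsf A$ and a cryptographic commitment to it in $\mathsf B$:

| Noise | What it reveals | Posterior sampling |
|---|---|---|
| Target | $\mathsf B$, and nothing of $\mathsf A$ | must recover the committed secret |
| Training, first kind | $\mathsf A$ | reads the secret directly |
| Training, second kind | nothing of $\mathsf B$ | draws the secret without using the commitment |

Every training noise must be of one of the last two kinds. The codes must also have tractable posteriors when they are only partly readable, because a continuous path passes through such noise levels. Finally, the exponent $1/2$ requires codes of length nearly $\Delta^{-2}$ for an information gap $\Delta$. A single synthetic channel of a large-kernel polar code provides both tractability and this length. The proofs are in App. A.3.

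## 5 Applications and Consequences

### 5.1 Noise Paths

**Corollary 8.** Let $q$ be a Gibbs noise that is not a translate of an isotropic Gaussian. Theorem 5 applies with $\mathcal Q$ the isotropic Gaussians of all variances and $\mathcal H$ any compact range of rescalings of $q$. It also applies with the roles of the two scale families exchanged.

On a finite alphabet in $\mathbb R^b$ with at least two letters, consider Gaussian noising, masking and uniform resampling. Theorem 5 applies with $\mathcal Q$ any two of these paths and $\mathcal H$ a compact range of interior noise levels of the third.

For example, by Eq. 2, some distributions have efficient and accurate Laplace scores at every inverse-polynomial or larger scale, yet have no efficient Gaussian score on a prescribed interval of variances.

### 5.2 Tail Shape and Anisotropy

Theorem 6 shows that a model for all Gaussian variances need not extend to the coordinatewise noise $q\propto e^{-|u|^\beta}$ with $\beta=2-d^{-1/2+\gamma}$. The same radius governs the covariance of Gaussian noise on pixel pairs, which is the anisotropy used in [1]. Elliptical noise, whose coordinates are dependent, behaves differently.

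**Corollary 9.** Let $q\propto\exp(-c\|u\|_{\Sigma^{-1}}^\beta)$ on the whole data space, and let $q'$ be the centered Gaussian with the same covariance. Then $\mathrm{KL}(q\|q')$ is bounded by a function of $\beta$ alone. Hence Prop. 7 transfers from $q'$ to $q$ with a dimension-free number of calls.

Thus, starting from a Gaussian model, the elliptical tail exponent is cheap to change and the covariance shape can be intractable to change. This is consistent with the MNIST results of [1], where covariance affects the feature energy distance much more than the radial law does.

### 5.3 Black-Box Adaptation

**Corollary 10.** Let $W$ be nondegenerate and separated from $\mathcal Q$, and fix $K\ge1$. There is $c_0>0$ with the following property. Consider an algorithm with unlimited computation that accesses $p$ only through $2^{c_0d}$ clean samples and calls to a sampler with error at most $d^{-K}$ on $\mathcal Q$. For some $p$ and some such sampler, the algorithm has error $1-o(1)$ for $W$.

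Proofs for this section are in App. A.4.

## 6 Related Work

The closest result is due to Gupta, Jalal, Parulekar, Price and Xun [3]. They show that efficient Gaussian scores do not imply efficient posterior sampling from linear measurements. The idea of exposing a cryptographic image while hiding its preimage is theirs. Their measurement achieves this by discarding coordinates. Here every coordinate is observed through the same channel, and both noise families are arbitrary.

Xun and Price [4] find a window of relative width about $d^{-1/2}$ in the Gaussian noise level, using exponentially large codebooks in an oracle model. Theorem 6 obtains this scale in every direction of a regular family, for efficiently samplable data and against all polynomial-size circuits. Hardness of Gaussian score estimation is studied in [5, 6]. Particular noising processes are compared on random models in [7, 8].

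Our tools come from coding and cryptography. Lemma 2 is of a classical type in the comparison of experiments [20]. Codes readable through one channel and hidden through another are wiretap codes [11, 12], and polar versions appear in [14]. Polarization is due to Arıkan [13], and near-optimal scaling for general channels to [15, 16], whose approach Lemma 11 follows. We also use the amplification of Sahai and Vadhan [17] (see [18] for Jensen–Shannon gaps) and a linear variant of Naor's commitment [10].

## 7 Discussion

The Energy-Tweedie identity has the same form for all Gibbs noises, but the cost of evaluating it at one coordinatewise noise says nothing about its cost at an inequivalent one. By a volume argument, covering an $r$-dimensional regular family for all data distributions takes $d^{r/2+o(1)}$ training values.

These are worst-case statements about constructed distributions, and natural data may transfer much further. Accuracy is measured on the noisy marginal of each training noise, which is what training controls. Which properties of the data enlarge the radius remains open, as does the exact subpolynomial factor in Theorem 6.

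## References

1. A. Leban. Energy-Tweedie: Score meets Score, Energy meets Energy. arXiv:2512.23818.
2. B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.
3. S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
4. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
5. M. J. Song. Cryptographic hardness of score estimation. *NeurIPS*, 2024.
6. A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. Preprint, 2025.
7. D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
8. A. Bhatt, M. Gupta, G. Kolossov, A. Montanari. Generating from discrete distributions using diffusions: insights from random constraint satisfaction problems. arXiv:2603.20589.
9. J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
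10. M. Naor. Bit commitment using pseudorandomness. *J. Cryptology*, 1991.
11. I. Csiszár, J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 1978.
12. L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Labs Tech. J.*, 1984.
13. E. Arıkan. Channel polarization. *IEEE Trans. Inf. Theory*, 2009.
14. H. Mahdavifar, A. Vardy. Achieving the secrecy capacity of wiretap channels using polar codes. *IEEE Trans. Inf. Theory*, 2011.
15. V. Guruswami, A. Riazanov, M. Ye. Arıkan meets Shannon: polar codes with near-optimal convergence to channel capacity. *STOC*, 2020.
16. H.-P. Wang, I. Duursma. Polar codes' simplicity, random codes' durability. *IEEE Trans. Inf. Theory*, 2021.
17. A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. *JACM*, 2003.
18. I. Berman, A. Degwekar, R. Rothblum, P. Vasudevan. Statistical difference beyond the polarizing regime. *TCC*, 2019.
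19. S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
20. E. Torgersen. *Comparison of Statistical Experiments*. Cambridge, 1991.
21. H. Chung, J. Kim, M. McCann, M. Klasky, J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.

## A Appendix

### A.1 Proofs of Section 2

Let $t(y)$ be the total variation error at $y$, and let $g_i=\max_{x\in F}\|c\nabla\mathcal E(y_i-x)\|$. Given $y$, block $i$ of the estimator has bias at most $2tg_i$ and variance at most $g_i^2/N$. Since $\mathbb Et^4\le\varepsilon$ and $\mathbb Eg_i^4\le\Gamma^2$, Cauchy–Schwarz gives Eq. 2. ∎

### A.2 Proofs of Section 3

#### A.2.1 Proof of Lemma 2

Let $\pi$ be uniform on $F$, and let $v$ satisfy $\sum_xv_x=0$ and $|v_x|\le\pi_x$. Under the output law of $\pi$, define $M=|F|\sum_xv_xL(x)\in[-1,1]$. The output law of $\pi+tv$ has relative density $1+tM$, and $\mathbb EM=0$. Put $\phi_t(z)=(1+tz)\log_2(1+tz)$. The test $(\pi+t_0v,\pi+t_1v)$ has

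$$
J=\mathbb E\left[\tfrac12\phi_{t_0}(M)+\tfrac12\phi_{t_1}(M)-\phi_{(t_0+t_1)/2}(M)\right]. \tag{3}
$$

We use the following observation. *If a continuous linear functional $\Lambda$ on $C^1[-1,1]$ vanishes on affine functions and on the integrands of Eq. 3 for all dyadic $t_0,t_1\in(-1,1)$, then $\Lambda=0$.* Indeed, $t\mapsto\Lambda(\phi_t)$ is continuous and midpoint affine, hence affine. Its Taylor coefficient of order $j\ge2$ is a nonzero multiple of $\Lambda(z^j)$. So $\Lambda$ vanishes on polynomials, which are dense.

For equivalent channels, equality of $J$ extends to nondyadic weights by continuity. Apply the observation to the difference of the two functionals $\varphi\mapsto\mathbb E\varphi(M)$. The laws of $M$ agree for every $v$, so the laws of $L$ agree by Cramér–Wold. Finally, the law of $L$ given input $x$ has density $|F|L(x)$ relative to this common law. ∎

#### A.2.2 Proof of Lemma 4

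(i) Take $F=\{z-x,z,z+x\}$, with $z$ the center of the cube and $x$ small. For the Gaussian, $L(z-x)L(z+x)/L(z)^2=e^{-\|x\|^2/\sigma^2}$ identically. By Lemma 2, and since $q$ is positive and continuous,

$$
\log q(y+x)+\log q(y-x)-2\log q(y)=-\|x\|^2/\sigma^2\quad\text{for all }y.
$$

Thus $\log q(y)+\|y\|^2/(2\sigma^2)$ is continuous and locally midpoint affine, hence affine.

(ii) In all three families, KL is smooth in $(\eta,\eta')$, nonnegative and zero on the diagonal. This gives (R1). The derivative $\partial_\eta q_\eta$ is locally dominated by an integrable function.

For (R2), take two letters differing by $x$, with output densities $f,g$. Then $M=(g-f)/(g+f)$, under the density $\bar m=(f+g)/2$. Write $D_x(\eta)=\mathrm{TV}(f,g)=\mathbb E|M|$.

In the scalar families, $D_x=\int_{-x/2}^{x/2}q_\eta$ for $x\in[0,1]$. These values determine $\log q_\eta(u)-\log q_\eta(0)$ near zero, which equals $-c|u|^\beta$ or $-cu^2/\sigma^2+cu^4/(2\sigma^4)-\cdots$. For Gaussians, $D_x$ is a function of $x^\top\Sigma^{-1}x$ with positive derivative. In each case the functions $D_x$ separate parameters, and no nonzero parameter direction annihilates all their differentials. By Lemma 2, the tests also separate parameters.

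Now fix a parameter direction and denote differentiation along it by a dot. For $\varphi\in C^1[-1,1]$, the function $\eta\mapsto\mathbb E\varphi(M)$ is $C^1$, with derivative

$$
\Lambda(\varphi)=\int\dot{\bar m}\,\varphi(M)+\bar m\dot M\,\varphi'(M),\qquad |\dot{\bar m}|+\bar m|\dot M|\le2(|\dot f|+|\dot g|).
$$

Suppose this direction annihilates the differentials of all two-letter tests in Eq. 3. The observation in A.2.1 gives $\Lambda=0$. Take $\varphi(z)=\sqrt{z^2+h}$ and let $h\downarrow0$. Since $\{f=g\}$ is null, dominated convergence gives $\dot D_x=0$ for all $x$. So the direction is zero.

By compactness, finitely many tests have differentials spanning $\mathbb R^r$ at every point of $\Theta$. This gives (R2) for all sufficiently close pairs. Finitely many further tests separate the compact set of remaining pairs. ∎

### A.3 Proofs of Section 4

#### A.3.1 Tree Codes

A *tree code* is a randomized encoding along a rooted tree with polynomially many nodes. The root holds the message. Each node draws its children's labels from a law that depends on its own label, using $O(\log d)$ random bits. A node and its children hold $O(\log d)$ bits in total. The leaves hold letters of $F$, and their number is the *length*. Copying a message, or splitting it into uniform shares whose XOR is the message, can be done with binary trees.

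Given any likelihood vectors at the leaves, one upward sum-product pass computes the likelihood of each message. One downward pass then samples the leaves given the message and the observations. Both passes are efficient.

A channel *reads* a code with error $\delta$ if some decoder recovers each message with probability at least $1-\delta$. It is *blind* to the code with error $\delta$ if the output laws of any two messages are within $\delta$ in total variation. For a one-bit code, the *advantage* $\mathrm{adv}_W$ is the total variation between the two output laws.

#### A.3.2 Short Codes from an Information Gap

Let $B$ be a binary-input channel with uniform input, mutual information $I(B)$ and posterior $(\pi_0,\pi_1)$. Define

$$
Z(B)=2\,\mathbb E\sqrt{\pi_0\pi_1},\qquad T(B)=\mathbb E|\pi_0-\pi_1|,\qquad\Phi(B)=\min(Z,T)^\alpha.
$$

Here $T$ is the total variation between the two output laws. The binary entropy of $(\pi_0,\pi_1)$ lies between $2\min(\pi_0,\pi_1)$ and $2\sqrt{\pi_0\pi_1}$, so

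$$
1-Z\le I\le T. \tag{4}
$$

For $A\in GL_k(\mathbb F_2)$ and $j\in\{1,\dots,k\}$, define a channel $B^{A,j}$ as follows. Draw $V\in\mathbb F_2^k$ uniformly with $V_j$ equal to the input. Send the bits of $U=A^{-1}V$ independently through $B$, obtaining $Y$, and output $(V_{<j},Y)$. The chain rule gives

$$
\sum_jI(B^{A,j})=kI(B). \tag{5}
$$

We need one law of the kernel $A$ to work for all channels, so we prove the polarization estimate in that form.

**Lemma 11.** For $\alpha\in(0,1/6)$ there is $k\ge2$ such that, for every $B$ and uniform $(A,j)$,
$$\mathbb E\,\Phi(B^{A,j})\le k^{-1/2+3\alpha}\,\Phi(B).$$

*Proof.* Write $Z_j,T_j$ for the parameters of $B^{A,j}$, and $|w|$ for Hamming weight. For $w\ne0$, the vector $Aw$ is uniform among nonzero vectors.

*Case 1: $\min(Z,T)\le1/k$.* By independence, $\mathbb E_Y\sum_u\sqrt{P(u|Y)P(u+w|Y)}=Z^{|w|}$. Subadditivity of the square root bounds $Z_j$ by the sum of $Z^{|w|}$ over those $w$ with $(Aw)_{<j}=0$ and $(Aw)_j=1$.

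Similarly, $\mathbb E_Y|\mathbb E[(-1)^{w\cdot U}\mid Y]|=T^{|w|}$. Expanding the indicator of each value of $V_{<j}$ in characters bounds $T_j$ by the sum of $T^{|w|}$ over the $2^{j-1}$ vectors obtained by adding a combination of earlier rows to row $j$ of $A$. Each of these is uniform among nonzero vectors. Therefore

$$
\mathbb E_AZ_j\le2^{1-j}\big((1+Z)^k-1\big),\qquad\mathbb E_AT_j\le2^{j-k}\big((1+T)^k-1\big).
$$

Use the bound for the smaller of $Z,T$, together with $(1+t)^k-1\le2kt$ for $t\le1/k$. Jensen's inequality and a geometric sum give

$$
\mathbb E\,\Phi(B^{A,j})\le\frac{(4k)^\alpha}{k(2^\alpha-1)}\,\Phi(B),
$$

which suffices for large $k$.

*Case 2: $\min(Z,T)>1/k$.* Put $H=1-I(B)$ and $s=k^{1/2+\alpha}$. The variable $-\log_2P(U|Y)$ is a sum of $k$ independent nonnegative terms of mean $H$. Each exceeds $t$ with probability at most $2^{1-t}$. By Bernstein's inequality, the sum lies within $s$ of $kH$ except with probability $e_k=\exp(-\Omega(k^{2\alpha}))$, uniformly in $B$.

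Suppose $j-1\ge kH+2s$. At most $2^{kH+s}$ words have posterior mass at least $2^{-kH-s}$. Each wrong word matches the prefix $V_{<j}$ with probability at most $2^{1-j}$ over $A$. So $V_j$ can be guessed with mean error at most $e_k+2^{-s}$, and $\mathbb E_AZ_j\le2\sqrt{e_k+2^{-s}}$.

Suppose $j\le kH-2s$. Given $Y$, let $\mu$ be the restriction of the posterior to atoms of mass at most $2^{-kH+s}$. The discarded mass has mean at most $e_k$. By Cauchy–Schwarz, the square of the contribution of $\mu$ to $T_j$ is at most

$$
2^{j-1}\sum_{u,u'}\mu(u)\mu(u')\,\mathbf 1\{(Aw)_{<j}=0\}\,(-1)^{(Aw)_j},\qquad w=u+u'.
$$

Terms with $w\ne0$ have nonpositive mean over $A$, and the diagonal contributes at most $2^{-s}$. Hence $\mathbb E_AT_j\le e_k+2^{-s/2}$.

At most $4s+2$ indices remain. So $\mathbb E\,\Phi(B^{A,j})\le5k^{-1/2+\alpha}$ for large $k$. Since $\Phi(B)>k^{-\alpha}$, the claim follows. ∎

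**Lemma 12.** Fix $\varepsilon>0$. For each test $\tau$ and $\Delta\in(0,1]$ there is a finite set of one-bit tree codes of length $O_\varepsilon(\Delta^{-2-2\varepsilon})$ with the following property. Whenever $J_\tau(W)-J_\tau(W')\ge\Delta$, one of them has $\mathrm{adv}_W\ge0.995$ and $\mathrm{adv}_{W'}\le0.005$.

*Proof.* Choose $\alpha$ with $1/2-3\alpha=1/(2+2\varepsilon)$. Composing the test with $W,W'$ gives binary-input channels $B,B'$. Apply the same $\ell$ independent random transformations $(A,j)$ to both, and let $N=k^\ell$. Denote the resulting parameters by $I,Z,T,\Phi$ and $I',Z',T',\Phi'$. By Eq. 5 and Lemma 11,

$$
\mathbb E(I-I')\ge\Delta,\qquad\mathbb E(\Phi+\Phi')\le2N^{-1/(2+2\varepsilon)}.
$$

Call an outcome *good* if $Z,T'\le1/400$. Every other outcome satisfies $I-I'\le400(\Phi+\Phi')$. Indeed, if $Z>1/400$, Eq. 4 gives $I\le T\le400\min(Z,T)\le400\Phi$. If $T'>1/400$, it gives $1-I'\le Z'\le400\Phi'$. Hence a good outcome exists once $N>(800/\Delta)^{2+2\varepsilon}$. Take the least such $\ell$.

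The resulting channel is a $k$-ary tree whose bottom bits emit letters through $\tau$. Its output also includes the prefix $V_{<j}$ drawn at each node. These prefixes are uniform and independent of the root bit, and fixing them gives a tree code. Thus $T$ and $T'$ are the averages of $\mathrm{adv}_W$ and $\mathrm{adv}_{W'}$ over the prefixes. Some choice therefore has

$$
(1-\mathrm{adv}_W)+\mathrm{adv}_{W'}\le(1-T)+T'\le Z+T'\le0.005.
$$

There are only finitely many choices of kernels, indices and prefixes. ∎

#### A.3.3 Amplification

**Lemma 13.** A one-bit tree code of length $N$ can be converted into either of the following:

- (i) for fixed $K$ and $\delta=d^{-K}$, an $a$-bit tree code of length $3aN$, where $a=O(\log d)$ depends only on $\delta$;
- (ii) for $\delta=2^{-\kappa}$, a one-bit tree code of length $O(\kappa^3N)$.

Every channel with original advantage at least $0.99$ reads the new code with error $\delta$. Every channel with original advantage at most $0.01$ is blind to it with error $\delta$.

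*Proof.* (i) Take uniformly random nested subspaces $\mathcal C_0\subset\mathcal C\subset\mathbb F_2^{3a}$ of dimensions $a$ and $2a$. A fixed nonzero vector lies in each of $\mathcal C$ and $\mathcal C_0^\perp$ with probability at most $2^{-a}$. At most $2^{0.87a}$ vectors have weight at most $3a/20$. So for large $a$ we can fix subspaces for which both minimum distances exceed $3a/20$.

Identify messages with the cosets in $\mathcal C/\mathcal C_0$. Draw a uniform word in the coset and encode each of its bits with the original code.

At advantage at least $0.99$, the bits can be decoded with independent errors of probability at most $0.01$, and up to $3a/40$ errors can be corrected. At advantage at most $0.01$, the two output laws share a component of mass $0.99$. The output can then be simulated after revealing each bit independently with probability $0.01$. By the dual distance, any set of at most $3a/20$ bits is uniform, whatever the message. Hoeffding's inequality gives error $e^{-\Omega(a)}$ in both cases.

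(ii) This is the construction of [17]. Splitting a bit into $j$ XOR shares changes advantage $t$ to $t^j$. Sending $j$ copies gives advantage between $1-e^{-jt^2/2}$ and $jt$.

Take $j=\lceil\log_2(4\kappa)\rceil$. Form the code with $j$ shares, then take $3^j$ copies of it. The advantage is now at least $1-e^{-2\kappa}$ or at most $1/2$, respectively. Finally, use this code for each of $\kappa$ shares. The advantage becomes at least $1-2^{-\kappa}$ or at most $2^{-\kappa}$. The length grows by the factor $j3^j\kappa=O(\kappa^3)$. ∎

#### A.3.4 The Data Distribution

Call two lists $\mathcal A,\mathcal B$ of one-bit tree codes a *lock* for $(W,\mathcal Q)$ if $\mathcal B$ is nonempty and:

- $\mathrm{adv}_W\le0.01$ on all of $\mathcal A$, and $\mathrm{adv}_W\ge0.99$ on all of $\mathcal B$;
- each $W'\in\mathcal Q$ has advantage at least $0.99$ on some code in $\mathcal A$, or at most $0.01$ on some code in $\mathcal B$.

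Amplify all these codes using the same part of Lemma 13. Let $\mathsf A$ send its message through every amplified code from $\mathcal A$. Let $\mathsf B$ split its message into XOR shares, one for each amplified code from $\mathcal B$.

From now on, $\delta$ denotes the amplified error multiplied by the number of codes. With error $\delta$, the channel $W$ is blind to $\mathsf A$ and reads $\mathsf B$. Each $W'\in\mathcal Q$ reads $\mathsf A$ or is blind to $\mathsf B$.

Let $n\le d$ be a multiple of the message size $a$. Fix a matrix $D\in\mathbb F_2^{4n\times n}$ such that

$$
Ds\ne G(\xi)+G(\xi')\quad\text{for all }s\ne0\text{ and all }\xi,\xi'. \tag{6}
$$

A uniform matrix violates this with probability at most $2^{3n}2^{-4n}$. Draw independent uniform $S,R\in\{0,1\}^n$ and put $\zeta=G(R)+DS$. By Eq. 6, $\zeta$ determines $S$. The vector $X$ consists of:

1. the $n$ *raw* letters $x_{S_1},\dots,x_{S_n}$, where $x_0,x_1$ witness the nondegeneracy of $W$;
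2. independent $\mathsf A$-encodings of the $a$-bit words of $(S,R)$;
3. independent $\mathsf B$-encodings of the $a$-bit words of $\zeta$.

We will choose $n$ so that these fit in $d$ letters, and pad with a constant letter. This distribution is efficiently samplable.

**Lemma 14 (The training noises).** One efficient sampler has error at most $8n\delta+2^{-\Omega(d)}$ for all $W'\in\mathcal Q$.

*Proof.* Let $Y^-$ be the observations of parts 1 and 2. First draw $(S,R)$ from its posterior given $Y^-$. This posterior factorizes over words, so the draw is efficient. Then compute $\zeta$ and draw $X$ given $(S,R,Y)$, using one downward pass per word. With exact arithmetic, the error is at most

$$
\mathbb E\,\mathrm{TV}\big(P(S,R\mid Y),\,P(S,R\mid Y^-)\big). \tag{7}
$$

If $W'$ reads $\mathsf A$, some function of $Y^-$ equals $(S,R)$ except with probability $2n\delta$. Both posteriors have mean distance at most $2n\delta$ from the point mass at its value. So Eq. 7 is at most $4n\delta$.

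If $W'$ is blind to $\mathsf B$, replacing $\zeta$ by zero changes the joint law of $(S,R,Y)$ by at most $4n\delta$. Under the new law, the posterior is exactly $P(S,R\mid Y^-)$. The mean distance between conditional laws is at most twice the distance between joint laws. So Eq. 7 is at most $8n\delta$.

It remains to control rounding. With $\nu=\sum_{x\in F}W'(\cdot|x)$, the law $W'(\cdot|x)$ has density $L(x)$ relative to $\nu$. Round each likelihood up to a positive multiple of $2^{-d}$. For any prior, the unnormalized posterior only gains mass. The gain integrates against $\nu^{\otimes d}$ to at most $(1+|F|2^{-d})^d-1$, which bounds the mean change in the posterior. Apply this to both sampling steps. The remaining calculations involve integers of polynomial length, and each random choice can be implemented to error $2^{-d}$. ∎

**Lemma 15 (The target noise).** Suppose $n\ge d^{\Omega(1)}$ and $n\delta\to0$. Under $W$, every efficient sampler has error $1-o(1)$. If $W$ is a Gibbs noise, every efficient estimator of the score or posterior mean has mean squared error $\Omega(n)$. The bounds are uniform when $W$ ranges over a regular family.

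*Proof.* Since $W$ reads $\mathsf B$, some function of $Y$ equals $S$ except with probability $4n\delta$. A conditionally independent posterior draw $S'$ therefore satisfies

$$
\Pr(S'\ne S)\le8n\delta=o(1). \tag{8}
$$

Define an *ideal experiment* by two changes. First, encode zeros in part 2. Since $W$ is blind to $\mathsf A$, this changes the law of $(S,Y)$ by at most $2n\delta$. Second, replace $G(R)$ by a uniform string. Now $\zeta$ is independent of $S$, so only the raw observations carry information about $S$.

The second change alters the probability of each event used below by $o(1)$. To see this, sample in advance $S$ and the observations of parts 1 and 2. Also sample an observation for each word position in part 3 and each of its $2^a$ possible messages. Hardwire their input strings, together with the constants that define the event. On input $w$, a polynomial-size circuit computes $w+DS$, selects the corresponding observations, runs the given algorithm and checks the event. By averaging, a nonvanishing change in probability would contradict the security of $G$. Since circuits are nonuniform, the bound holds uniformly over channels and positions.

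*Sampling.* In the ideal experiment, any procedure guesses all of $S$ with probability at most $(1-\theta/2)^n$. So an efficient sampler reproduces the raw letters with probability $o(1)$ in the real experiment. By Eq. 8, its error is $1-o(1)$.

*Estimation.* For $u\in\{0,1\}$, put $g_u(y)=\nabla\log q(y-x_u)$ for the score, or $g_u(y)=x_u$ for the mean. At a raw position $i$, the target is $\mathbb E[g_{S_i}(Y_i)\mid Y]$.

The functions $g_0,g_1$ differ on a set of positive measure. Otherwise, in the score case, $q(y-x_0)/q(y-x_1)$ would be constant, making $q$ a periodic probability density. Hence for some $h>0$,

$$
\int_{\mathcal D}\min_uq(y-x_u)\,dy>h,\qquad\mathcal D=\{y:h<\|g_0(y)-g_1(y)\|_\infty<1/h\}.
$$

In a regular family, Fatou's lemma and compactness give a common $h$. Continuity and compactness give a common $\theta$.

Let $\widehat g_i$ be the estimate at position $i$. Consider the event that $Y_i\in\mathcal D$ and $\|\widehat g_i-g_{S_i}(Y_i)\|_\infty>h/2$. After hardwiring, it is checked by comparisons with fixed thresholds. On $\mathcal D$, every estimate is farther than $h/2$ from at least one of $g_0,g_1$. The event thus has probability at least $h/2$ in the ideal experiment, and $h/2-o(1)$ in the real one.

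On $\mathcal D$, the target is within $h/4$ of $g_{S_i}(Y_i)$ unless the posterior gives the wrong bit mass above $h^2/4$. By Eq. 8 and Markov's inequality, that has probability $o(1)$. Each raw position therefore contributes at least $(h/4)^2(h/2-o(1))$ to the mean squared error. ∎

#### A.3.5 Proof of Theorem 5

Apply Lemma 12 to the finitely many separating tests. Add a repetition code on $x_0,x_1$ of length $O(\theta^{-2})$, which has advantage at least $0.99$ throughout $\mathcal H$. This gives a finite set of codes independent of $d$.

For $W\in\mathcal H$, let $\mathcal A$ contain the codes with $\mathrm{adv}_W\le0.01$, and let $\mathcal B$ contain those with $\mathrm{adv}_W\ge0.99$. For each $W'\in\mathcal Q$, some test has a gap of at least $\Delta$ in one direction. By Lemma 12, $(\mathcal A,\mathcal B)$ is a lock for $(W,\mathcal Q)$.

Only finitely many locks arise. Give each an equal share of the coordinates, and let $p_d$ be the product of the corresponding distributions. Lemma 13(i) allows $n=\Omega(d)$ and $\delta\le d^{-K-2}$. Lemma 14, applied to each factor, proves part 1.

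For $W\in\mathcal H$, apply Lemma 15 to the factor of its lock. The observations of the other factors are independent and can be hardwired. This proves parts 2 and 3.

For the last assertion, use Lemma 13(ii) with $\kappa=\lceil d^{\gamma/3}\rceil$, which allows $n=\Omega(d^{1-\gamma})$. ∎

#### A.3.6 Proof of Proposition 7

Let $w=q/q'$, and let $m,m'$ be the two noisy marginals. Since $\mathbb E_q(\log w)_+\le\mathrm{KL}(q\|q')+1$, we have $\Pr_q(w>M)\le\delta$.

First suppose the proposals are exact. The ratio of the two posteriors is $\varrho(x)=w(y-x)m'(y)/m(y)$, which has mean one under the proposal. By Jensen's inequality, the selected draw has density at least $N/(N+\varrho(x))$ relative to the target. Its error is thus at most $\mathbb E\min(1,\varrho/N)$, under the joint law with noise $q$. Markov's inequality gives $m'(Y)/m(Y)\le1/\delta$ except with probability $\delta$. So the error is at most $2\delta+M/(\delta N)\le3\delta$.

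Proposals with total variation error $t(y)$ add at most $\mathbb E_m\min(1,Nt(Y))$. Since $q\le Mq'+q\mathbf 1_{\{w>M\}}$, this is at most $MN\varepsilon+\delta$. ∎

#### A.3.7 Proof of Theorem 6

*Part 1.* Put $\Delta=d^{-1/2+\gamma}$ and $\varepsilon=\gamma/(r+2)$. For each $\rho=2^i\Delta\le\operatorname{diam}\Theta$ with $i\ge0$, consider the shell

$$
\{\eta\in\Theta:\rho\le\|\eta-\eta_d\|\le2\rho\}.
$$

Choose in it a net of radius $c_1\rho^{1+\varepsilon}$, with $c_1$ a small constant. The net has $O(\rho^{-r\varepsilon})$ points.

For each net point $\eta'$, (R2) and Lemma 12 give a code of length $N=O(\rho^{-2-2\varepsilon})$. Its advantage is at least $0.995$ at one of $\eta_d,\eta'$ and at most $0.005$ at the other. Put it in $\mathcal B$ if the large advantage is at $\eta_d$, and in $\mathcal A$ otherwise.

By (R1) and Pinsker's inequality, moving from $\eta'$ to $\eta$ changes the advantage by $O(\sqrt N\|\eta-\eta'\|)$. For small $c_1$, this is at most $0.005$ within the net radius. Add the repetition code to $\mathcal B$. If a further separated family is given, also add the constantly many codes from A.3.5. We obtain a lock of total length

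$$
O(1)+\sum_\rho O\big(\rho^{-2-(r+2)\varepsilon}\big)=O(\Delta^{-2-\gamma})=O(d^{1-\gamma}).
$$

Use Lemma 13(ii) with $\kappa=\lceil d^{\gamma/6}\rceil$. The construction then fits in $d$ letters with $n=\Omega(d^{\gamma/2})$ and $\delta=O(d\,2^{-\kappa})$. Lemmas 14 and 15 complete the proof.

*Part 2.* By (R1), the KL divergence between the two product noises is $O(\log d)$. Apply Prop. 7 with $\delta/5$ in place of $\delta$. Both $M$ and $N$ are at most $d^{K/3}$ for a large enough constant $K$. ∎

### A.4 Proofs of Section 5

**Proof of Corollary 8.** The test $(\delta_{x_0},\delta_{x_1})$ has value tending to $1$ at the noiseless end of each path and to $0$ at the other end. On $\mathcal H$, its values lie in a compact subset of $(0,1)$, as does the corresponding total variation. So $\mathcal H$ is nondegenerate and is separated from both ends of each path in $\mathcal Q$.

The rest of $\mathcal Q$ lies in a compact range, so it suffices to rule out equivalence. For the scale families this is Lemma 4(i). For the three processes, use Lemma 2 and the likelihood ratio between two letters. It has no atoms under Gaussian noise. It takes finitely many values, all positive and finite, under uniform resampling. It takes the values $0,1,\infty$ under masking. ∎

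For the first example of Sec. 5.2, apply Theorem 6 with $(\beta,c)\in[1,2]\times[1/4,4]$ and $\eta_d=(2-d^{-1/2+\gamma},1)$. The Gaussians outside this rectangle are separated from the segment $[1,2]\times\{1\}$ by the argument just given.

**Proof of Corollary 9.** By a linear change of variables, take $c=1$ and $\Sigma=I$. Write $d$ for the ambient dimension, $a=d/\beta$ and $t=2/\beta$. Polar coordinates give the normalizing constant and coordinate variance:

$$
Z_q=t\,\pi^{d/2}\,\frac{\Gamma(a)}{\Gamma(d/2)},\qquad\sigma^2=\frac{\Gamma(a+t)}{d\,\Gamma(a)}.
$$

The entropy of $q$ is $a+\log Z_q$. By Stirling's formula,

$$
\mathrm{KL}(q\|q')=\tfrac d2\log(2\pi e\sigma^2)-a-\log Z_q\longrightarrow\tfrac12(t-1-\log t).
$$

The divergence is finite for each $d$, so it is bounded in $d$. ∎

**Proof of Corollary 10.** Use the construction of Theorem 5 with $\mathcal H=\{W\}$, now with $G$ a uniformly random function and $D$ a uniformly random matrix. Eq. 6 holds with probability at least $1-2^{-n}$. Lemma 14 holds for every $G$ and $D$. Each clean sample and each call to its sampler uses one evaluation of $G$.

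After zeros are encoded in part 2, the seed $R$ enters only through $G(R)$. Couple this experiment with the ideal one by changing $G$ at the single point $R$. The two runs agree until $G$ is evaluated at $R$. In the ideal experiment, $R$ is independent of the algorithm's view, so this happens with probability at most $2^{c_0d-n}$.

Since $n=\Omega(d)$, this probability is $o(1)$ for small $c_0$. The algorithm therefore recovers $S$ with probability $o(1)$ on average over $(G,D)$. Fix a pair satisfying Eq. 6 for which this holds. By Eq. 8, the algorithm's error is $1-o(1)$. ∎
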